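# An Exact Threshold for Robust Equilibrium in Multi-criteria Transportation Networks with Logit Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study networks with $\ell$ criteria in which travelers perceive costs with private errors and accept any path that is efficient for them. For independent logit errors of scales $\sigma_k$, every network with continuous costs has a single flow that remains an exact equilibrium under all changes of at most $\delta_k$ in the $k$th path costs, $k=1,\dots,\ell$, if and only if $\prod_k(1+e^{-2\delta_k/\sigma_k})\ge2$. Individual travelers may be reassigned, but the flow does not change. For independent standard Gaussian errors on $n$ arcs and fixed $\ell\ge2$, the largest Euclidean radius of arc cost changes under which some equilibrium arc flow can always be kept has order $\ln\ln n/\sqrt{\ln n}$.

**Keywords** Multi-criteria transportation network · Robust vector equilibrium · Stochastic user equilibrium · Radius of robustness

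**Mathematics Subject Classification (2020)** 90B20 · 90C29 · 60E15

## 1 Preliminaries

Let $G$ be a directed network with $n$ arcs and a finite set $W$ of origin-destination (OD) pairs. Each $w\in W$ has a demand $d_w>0$ and a nonempty set $P_w$ of simple paths, and $P$ is the disjoint union of these sets. The feasible flows form the polytope
$$K=\Big\{y\in\mathbb R^P_+:\ \sum_{p\in P_w}y_p=d_w\text{ for all }w\in W\Big\}.$$
A *cost function* is a continuous map $c:K\to\mathbb R^{P\times\ell}$, where $c_p^k(y)$ is the cost of path $p$ in criterion $k$. No monotonicity is assumed.

The travelers of each OD pair form a probability space. A traveler has private errors $\xi_p\in\mathbb R^\ell$, $p\in P_w$, which do not depend on the flow or on the costs. He also has an independent uniform label, which serves only to split groups of identical travelers. Given a cost matrix $x\in\mathbb R^{P\times\ell}$, he perceives the cost of $p$ as $x_p+\xi_p$.

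A path $q$ *dominates* $p$ for him if its perceived cost is no larger in any criterion and is smaller in at least one. We write $E_w(x)$ for the random set of undominated paths in $P_w$. An *efficient assignment* for $x$ is a random path that belongs to $E_w(x)$ almost surely. The assignment problem is the following.

Find $y\in K$, called an *equilibrium* of $(G,c)$, such that for every $w\in W$ the vector $(y_p/d_w)_{p\in P_w}$ is the law of an efficient assignment for $c(y)$.

Without errors this is the vector version of Wardrop's principle (see Chen and Yen [4], Luc and Phuong [11] and Raith et al. [15]). With one criterion and errors having a density, it is the stochastic user equilibrium of Daganzo and Sheffi [5]. Ehrgott, Wang and Watling [6] compare three ways of combining several criteria with random utility. Here, as in the deterministic vector model, no rule for choosing among efficient paths is imposed.

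Minh and Phuong [12] asked whether one flow can be an equilibrium for all cost functions in an uncertainty set, so that tolls or speed limits can be changed within a tolerance without changing the traffic load. They called such a flow a robust equilibrium. The notion differs from those in which travelers minimize a worst-case cost (Ordóñez and Stier-Moses [14], Feik et al. [7]). Working without perception errors, they studied the radius of robustness of a given equilibrium. They also showed that with several criteria an arbitrarily small change of the costs makes an equilibrium locally robust. The resulting radius depends on the instance, and the next example shows that in their model no positive radius is valid for all costs. It also shows how perception errors change the situation.

**Example 1** Take one OD pair with unit demand and two paths with equal constant nominal costs. Each cost in criterion $k$ may change by at most $\delta_k>0$. Without errors, each path dominates the other in some realization, so there is no robust equilibrium.

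Now suppose the errors are of logit type with scales $\sigma_k$, as defined in Section 2, and put $\alpha_k=e^{-2\delta_k/\sigma_k}$. In the realization most favorable to one path, that path dominates the other for a fraction $\prod_k(1+\alpha_k)^{-1}$ of the travelers. Each path must carry at least this much flow, and there is no further constraint. Hence a robust equilibrium exists exactly when
$$\prod_{k=1}^{\ell}\big(1+e^{-2\delta_k/\sigma_k}\big)\ge2. \tag{1}$$

Our main result, Theorem 1, says that no network is worse than this one. With independent logit errors, (1) guarantees a robust equilibrium for any number of paths and OD pairs, any demands and any continuous costs. The tolerances $\delta_k$ are measured on path costs. For two criteria, (1) reads
$$\sinh(2\delta_1/\sigma_1)\,\sinh(2\delta_2/\sigma_2)\le1 .$$

Robustness here concerns the flow. After a change of costs, the operator can recommend an efficient path to every traveler so that all path flows stay exactly the same. We make no claim about the choices of unguided travelers. Theorem 2 shows that, for $\ell\ge2$ and small relative tolerance $\delta$, only a fraction $O(\delta^\ell)$ of the travelers need ever change path. Theorem 3 treats Gaussian errors on arcs. There the guaranteed Euclidean radius for arc flows tends to zero with the size of the network, and we find its exact order. Section 4 discusses computation.

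The closest earlier ideas come from other fields. Rigotti and Shannon [16] showed that incomplete preferences create robust indeterminacy of market equilibria. Artstein [2] described the laws of selections of a random set, and Beresteanu and Rigotti [3] applied random sets to discrete choice with incomplete preferences. In work on speculative sampling, Khisti et al. [10] showed that a choice between two independent samples from a law $\mu$ can have law $\nu$ exactly when $\nu(S)\ge\mu(S)^2$ for all $S$. Such a choice corresponds to using only the best path in each criterion, which is not enough to reach (1). To our knowledge, the inequality of Lemma 1 and the three theorems are new.

We use the following notation.

- $I$ always ranges over the nonempty subsets of $\{1,\dots,\ell\}$.
- For a vector $u$ indexed by paths, $u(S)=\sum_{p\in S}u_p$.
- $\chi_p\in\{0,1\}^n$ is the incidence vector of the path $p$.
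- $\mathcal C(\bar c,\delta)$ is the set of cost functions $c$ with $|c^k_p(y)-\bar c^k_p(y)|\le\delta_k$ for all $p$, $k$ and $y$.

## 2 Robust Equilibrium with Logit Errors

**Definition 1** A flow is a *robust equilibrium* for $\mathcal C(\bar c,\delta)$ if it is an equilibrium of $(G,c)$ for every $c\in\mathcal C(\bar c,\delta)$.

We first describe robust equilibria for arbitrary errors. A probability vector $\nu$ on $P_w$ is the law of an efficient assignment for $x$ if and only if
$$\nu(S)\ge\mathbb P\big(E_w(x)\subseteq S\big)\quad\text{for all }S\subseteq P_w. \tag{2}$$
This is the finite case of Artstein's theorem [2]. It is also the supply-demand theorem [9], applied to shipping the mass $\mathbb P(E_w(x)=E)$ from each set $E$ to the paths in $E$.

For $S\subseteq P_w$, let $c^S$ be obtained from $\bar c$ by subtracting $\delta_k$ from the $k$th cost of each path in $S$ and adding $\delta_k$ to that of every other path.

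**Proposition 1** *For $y\in K$ the following are equivalent.*

(i) *$y$ is a robust equilibrium for $\mathcal C(\bar c,\delta)$;*

(ii) *$y(S)\ge d_w\,\mathbb P\big(E_w(c^S(y))\subseteq S\big)$ for all $w\in W$ and $S\subseteq P_w$.*

*Proof* Domination is a strict partial order on a finite set. Therefore $E_w(x)\subseteq S$ if and only if every path outside $S$ is dominated by a path in $S$. Among the realizations in $\mathcal C(\bar c,\delta)$, this event is largest for $c^S$. The claim follows from (2). $\square$

We say that the errors are *logit with scales* $\sigma_1,\dots,\sigma_\ell>0$ if the variables $\exp(\xi_p^k/\sigma_k)$ are independent standard exponentials. Then $\exp((x_p^k+\xi_p^k)/\sigma_k)$ is exponential with rate $e^{-x_p^k/\sigma_k}$, and the best path in each criterion follows the usual logit law.

The next lemma is the main step. Its proof uses the function
$$H(t_1,\dots,t_r)=\Big(\sum_j\frac1{t_j}\Big)^{-1}=\min\Big\{\sum_j\lambda_j^2t_j:\ \sum_j\lambda_j=1\Big\},\qquad t_j>0 .$$
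The second expression shows that $H$ is nondecreasing, concave and superadditive. Superadditivity is the classical series-parallel inequality [1].

**Lemma 1** *Let $S$ and $T$ be disjoint nonempty finite sets. Let $X_p^k$, $p\in S\cup T$, $1\le k\le\ell$, be independent exponential variables with rates $u_p^k>0$, and put $u_p^I=\prod_{k\in I}u_p^k$. For each $p\in T$ let $D_p$ be a nonempty subset of $S$. Let $B$ be the event that for every $p\in T$ there is $q\in D_p$ with $X_q^k<X_p^k$ for all $k$. Then*
$$\frac1{\mathbb P(B)}\ \ge\ 1+\sum_I\sum_{p\in T}\frac{u_p^I}{u^I(D_p)} . \tag{3}$$

*Proof* We use induction on $\ell$. Let $\ell=1$, and put $b_p=u^1_p/u^1(D_p)$ and $b=\sum_{p\in T}b_p$. The variables $Z_p=u^1(D_p)\min_{q\in D_p}X^1_q$ are standard exponentials, in general dependent. Conditioning on the variables indexed by $S$ and using convexity, we get
$$\mathbb P(B)=\mathbb E\exp\Big(-\sum_{p\in T}b_pZ_p\Big)\le\sum_{p\in T}\frac{b_p}{b}\,\mathbb E e^{-bZ_p}=\frac1{1+b}.$$

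Let $\ell\ge2$. Reveal the last criterion and put
$$D_p'=\{q\in D_p:\ X_q^\ell<X_p^\ell\}.$$
Let $B'$ be the event that all the sets $D_p'$ are nonempty, and let $\beta=\mathbb P(B')>0$. The case of one criterion gives
$$\frac1\beta\ge1+\sum_{p\in T}\frac{u_p^\ell}{u^\ell(D_p)}. \tag{4}$$

Let $J$ range over the nonempty subsets of $\{1,\dots,\ell-1\}$, and let $Y$ be the random vector with components $Y_{J,p}=u^J(D'_p)/u_p^J\ge0$. We have $B\subseteq B'$. On $B'$, the induction hypothesis for the sets $D_p'$ bounds the conditional probability of $B$, given the last criterion, by $H(1,Y)$. Jensen's inequality and monotonicity now give
$$\mathbb P(B)\le\beta\,H\big(1,\mathbb E[Y\mid B']\big)\le\beta\,H\big(1,\mathbb EY/\beta\big),$$
that is,
$$\frac1{\mathbb P(B)}\ge\frac1\beta+\sum_J\sum_{p\in T}\frac1{\mathbb EY_{J,p}}. \tag{5}$$

Write $J'=J\cup\{\ell\}$. An element $q\in D_p$ belongs to $D'_p$ with probability $u_q^\ell/(u_q^\ell+u_p^\ell)$. By superadditivity,
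$$\mathbb EY_{J,p}=\sum_{q\in D_p}H\Big(\frac{u_q^J}{u_p^J},\frac{u_q^{J'}}{u_p^{J'}}\Big)\le H\Big(\frac{u^J(D_p)}{u_p^J},\frac{u^{J'}(D_p)}{u_p^{J'}}\Big).$$
Hence
$$\frac1{\mathbb EY_{J,p}}\ge\frac{u_p^J}{u^J(D_p)}+\frac{u_p^{J'}}{u^{J'}(D_p)}. \tag{6}$$
Every $I$ occurs exactly once among the sets $\{\ell\}$, $J$ and $J'$. Substituting (4) and (6) in (5) gives (3). $\square$

The right side of (3) indicates which flow to use. Put
$$\alpha_k=e^{-2\delta_k/\sigma_k},\qquad\alpha_I=\prod_{k\in I}\alpha_k,\qquad Q=\sum_I\alpha_I=\prod_{k}(1+\alpha_k)-1,$$
so that (1) means $Q\ge1$. For a cost matrix $x$ and $p\in P_w$ define
$$\mu_I(p;x)=\frac{\exp\big(-\sum_{k\in I}x_p^k/\sigma_k\big)}{\sum_{q\in P_w}\exp\big(-\sum_{k\in I}x_q^k/\sigma_k\big)},\qquad\mu(p;x)=\sum_I\frac{\alpha_I}{Q}\,\mu_I(p;x).$$
Thus $\mu$ is a mixture of logit laws, one for each nonempty set of criteria.

**Theorem 1** *Let the errors be logit with scales $\sigma_k$, and let $\delta_1,\dots,\delta_\ell\ge0$.*

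(i) *Suppose (1) holds. Then for every network, all demands and every cost function $\bar c$, the system*
$$y_p=d_w\,\mu\big(p;\bar c(y)\big),\qquad p\in P_w,\ w\in W, \tag{7}$$
*has a solution in $K$, and every solution is a robust equilibrium for $\mathcal C(\bar c,\delta)$.*

(ii) *Suppose (1) fails. Then on every network in which some OD pair has at least two paths, there is a constant cost function $\bar c$ such that $\mathcal C(\bar c,\delta)$ has no robust equilibrium.*

*Proof* (i) Let $x$ and $\bar x$ be cost matrices with $|x_p^k-\bar x_p^k|\le\delta_k$ for all $p$ and $k$. Let $S$ be a nonempty proper subset of $P_w$, and put $T=P_w\setminus S$ and $s=\mu(S;\bar x)$. Apply Lemma 1 with $u_p^k=e^{-x_p^k/\sigma_k}$ and $D_p=S$. Up to a null set, its event $B$ is the event $E_w(x)\subseteq S$.

Passing from $\bar x$ to $x$ multiplies each ratio $u_p^k/u_q^k$ by at least $\alpha_k$, so
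$$\frac{u^I(T)}{u^I(S)}\ge\alpha_I\Big(\frac1{\mu_I(S;\bar x)}-1\Big).$$
By (3) and the convexity of $t\mapsto1/t$,
$$\frac1{\mathbb P(E_w(x)\subseteq S)}\ge1+\sum_I\alpha_I\Big(\frac1{\mu_I(S;\bar x)}-1\Big)\ge1+Q\Big(\frac1s-1\Big).$$
We have proved that
$$\mathbb P\big(E_w(x)\subseteq S\big)\le\frac{s}{s+Q(1-s)}. \tag{8}$$
This also holds for $S=\emptyset$ and $S=P_w$. When $Q\ge1$, the right side is at most $s$. By (2), $\mu(\cdot\,;\bar x)$ is then the law of an efficient assignment for each such $x$.

The right side of (7) is a continuous map of $K$ into itself, so a solution exists by Brouwer's theorem. For any solution $y$ and any $c\in\mathcal C(\bar c,\delta)$, take $\bar x=\bar c(y)$ and $x=c(y)$. This shows that $y$ is an equilibrium of $(G,c)$.

(ii) Give two paths $p,q\in P_w$ the nominal cost $0$, and all other paths the nominal cost $M$, in every criterion. Almost surely, the efficient set is $\{p\}$ exactly when $p$ is best in every criterion. Under $c^{\{p\}}$ the probability of this tends, as $M\to\infty$, to $\prod_k(1+\alpha_k)^{-1}>1/2$. The same holds for $q$ under $c^{\{q\}}$. For large $M$, Proposition 1 would require both $y_p>d_w/2$ and $y_q>d_w/2$, which is impossible. $\square$

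With equal relative tolerances, the largest ratio $\delta_k/\sigma_k$ that works in all networks is
$$-\tfrac12\ln\big(2^{1/\ell}-1\big).$$
It is $0$ for one criterion, about $0.441$ for two and about $0.674$ for three.

Compromise paths are needed to reach this value. Consider $m$ paths with equal constant costs, and allow each traveler only the paths that are best for him in a single criterion. Some path has share at least $1/m$. In the realization least favorable to it, it is best in criterion $k$ with probability $\alpha_k/(\alpha_k+m-1)$. Letting $m\to\infty$ forces $\sum_k\alpha_k\ge1$, which is more restrictive than (1) when $\ell\ge2$.

A radius independent of the network also exists for other error laws. Part (i) below permits an additional error with any correlation between paths and criteria. Part (ii) covers Laplace and logistic errors.

**Corollary 1** *In each of the following cases, $\mathcal C(\bar c,\delta)$ has a robust equilibrium for every network, all demands and every cost function $\bar c$.*

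(i) *Condition (1) holds and the errors are $\xi+\zeta$, where $\xi$ is logit with scales $\sigma_k$ and $\zeta$ is any random matrix independent of $\xi$.*

(ii) *The errors $\xi_p^k$ are independent, their distribution functions $F_p^k$ are positive, each $\ln F_p^k$ is $1/\sigma_k$-Lipschitz, and $\sum_k\alpha_k^2\ge1$.*

*Proof* For (i), apply (8) conditionally on $\zeta$ and take expectations. The law $\mathbb E\,\mu(\cdot\,;\bar x+\zeta)$ satisfies (2) for every $x$ within the tolerances. It is continuous in $\bar x$, so Brouwer's theorem applies as before.

For (ii), the probability that $p$ is best in criterion $k$ is
$$\nu_k(p;x)=\mathbb E\,F_p^k\Big(\min_{q\ne p}(x_q^k+\xi_q^k)-x_p^k\Big).$$
It is continuous in $x$, and $\nu_k(p;x)/\nu_k(p;\bar x)\in[\alpha_k,1/\alpha_k]$. The best paths in the $\ell$ criteria are independent, and almost surely unique and efficient. Hence, for nonempty $S$,
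$$\frac1{\mathbb P(E_w(x)\subseteq S)}\ge\prod_k\frac1{\nu_k(S;x)}\ge1+\sum_k\alpha_k^2\Big(\frac1{\nu_k(S;\bar x)}-1\Big).$$
We finish as in Theorem 1, mixing the laws $\nu_k(\cdot\,;\bar x)$ with weights proportional to $\alpha_k^2$. $\square$

The assignment that realizes a robust flow depends on the realization. We now show that for small tolerances this dependence can be confined to a small fixed group of travelers.

**Theorem 2** *Let the errors be logit, let all $\delta_k$ be positive, and let $Q>1$. Put*
$$\Gamma=\prod_k(1-\alpha_k),\qquad b=\frac{\Gamma Q^2}{\alpha_1^2(Q-1)} .$$
*For every network, all demands and every cost function $\bar c$, there is a robust equilibrium for $\mathcal C(\bar c,\delta)$ with the following property. In each OD pair, the assignments realizing it can be chosen so that a fixed set of travelers, of probability at least $1-\Gamma-b$, use the same paths in all realizations.*

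*Proof* Fix $w$ and a nominal matrix $\bar x$. Call a traveler *settled in criterion $k$* if, under $\bar x$, his best path in that criterion beats all others by more than $2\delta_k$. This has probability
$$\sum_{p\in P_w}\frac{\alpha_k\,\mu_{\{k\}}(p;\bar x)}{1-(1-\alpha_k)\mu_{\{k\}}(p;\bar x)}\ge\alpha_k .$$
By independence, at most a fraction $\Gamma$ of the travelers are settled in no criterion.

For $x$ within the tolerances of $\bar x$, consider the following efficient assignment. A traveler settled in some criterion takes his best path in the first such criterion; this path does not depend on $x$. Every other traveler takes his best path in criterion $1$ under $x$. Let $\rho_x$ be the law of this assignment.

Fix $S\subseteq P_w$, and put $s=\mu(S;\bar x)$ and $s_1=\mu_{\{1\}}(S;\bar x)$. Suppose a traveler enters $S$ when $\bar x$ is replaced by $x$. Then he is settled in none of the criteria $2,\dots,\ell$. Moreover, in criterion $1$ under $\bar x$, his best path in $S$ is worse than his best path outside $S$ by an amount in $[0,2\delta_1]$. Therefore
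$$\rho_x(S)-\rho_{\bar x}(S)\le\Big(\frac{s_1}{s_1+\alpha_1(1-s_1)}-s_1\Big)\prod_{k\ge2}(1-\alpha_k)\le\frac{\Gamma}{\alpha_1}s_1(1-s_1).$$
The concavity of $t(1-t)$ gives $s(1-s)\ge(\alpha_1/Q)s_1(1-s_1)$. Hence the vector $\nu_x=\mu(\cdot\,;\bar x)-(\rho_x-\rho_{\bar x})/b$ satisfies
$$\nu_x(S)\ge s-\frac{Q-1}{Q}\,s(1-s)\ge\frac{s}{s+Q(1-s)} .$$
In particular $\nu_x$ is nonnegative, and its components sum to $1$. By (8) and (2), it is the law of an efficient assignment for $x$.

Use the labels to select a reserve of probability $b/(1+b)$, independently of the errors. Assign the reserve efficiently with law $\nu_x$, and assign everyone else by the rule above. The overall law is
$$\frac{\rho_x+b\nu_x}{1+b}=\frac{\rho_{\bar x}+b\,\mu(\cdot\,;\bar x)}{1+b}.$$
It does not depend on $x$, and it is continuous in $\bar x$ because the errors have a density. Brouwer's theorem gives a robust equilibrium as before. Only the reserve and the travelers settled in no criterion ever change path. $\square$

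If $\ell\ge2$ is fixed and $\delta_k=\delta\sigma_k$ with $\delta\to0$, then $\Gamma+b=O(\delta^\ell)$. This order is optimal. In Example 1, a fraction $\prod_k(1-\alpha_k)/(1+\alpha_k)\ge2^{-\ell}\Gamma$ of the travelers must change path between the two extreme realizations.

## 3 Robust Equilibrium with Probit Errors

We now attach costs and errors to arcs. The arc flow of $y$ is $z=\sum_py_p\chi_p$. The nominal arc costs $\bar h^k(z)\in\mathbb R^n$ are continuous in $z$. The errors are *probit*, meaning that $\xi_p^k=\sigma_k\langle g^k,\chi_p\rangle$ with $g^1,\dots,g^\ell$ independent standard Gaussian vectors in $\mathbb R^n$.

**Definition 2** An arc flow $z$ is *robust with radius $r$* if, for all $v^1,\dots,v^\ell\in\mathbb R^n$ with $\|v^k\|_2\le r\sigma_k$, it is the arc flow of an equilibrium for the path costs $\langle\bar h^k(\cdot)+v^k,\chi_p\rangle$.

The path flows are now allowed to depend on $v$. Rescaling the criteria, we assume $\sigma_k=1$. In this section $x=(x^1,\dots,x^\ell)$ is a matrix of arc costs and $E_w(x)$ is the corresponding efficient set. We call $v$ *admissible* if $\|v^k\|_2\le r$ for all $k$.

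We need two standard facts. The first is Gaussian hypercontractivity [13, Chapter 11]. If $g,g'$ are jointly Gaussian standard vectors with cross-covariance $\varrho\,\mathrm{Id}$, $0\le\varrho\le1$, then for Borel sets $B,B'$,
$$\mathbb P(g\in B,\ g'\in B')\le\big(\mathbb P(g\in B)\,\mathbb P(g'\in B')\big)^{1/(1+\varrho)}. \tag{9}$$
The second is that, for a standard Gaussian vector $g$, a set $B$ of positive measure and a vector $v$,
$$\Big|\sqrt{-\ln\mathbb P(g+v\in B)}-\sqrt{-\ln\mathbb P(g\in B)}\Big|\le\|v\|_2/\sqrt2 . \tag{10}$$
Indeed, Hölder's inequality for the likelihood ratio gives $\mathbb P(g+v\in B)\le\mathbb P(g\in B)^{1-1/\lambda}e^{(\lambda-1)\|v\|_2^2/2}$ for all $\lambda\ge1$. Optimizing over $\lambda$ and exchanging the two probabilities gives (10).

**Lemma 2** *Let $\ell\ge2$ and $r\le1/100$, and fix $w$ and $x$. There is a positive probability vector $\eta$ on $P_w$ with the following properties for every admissible $v$.*

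(i) *If $\eta(S)=s\le1/2$, then $\mathbb P(E_w(x+v)\subseteq S)\le s^{9/8}$.*

(ii) *If $\eta(T)=t\in(0,1/2]$ and $L=\ln(1/t)$, then*
$$\mathbb P\big(E_w(x+v)\cap T\ne\emptyset\big)\ge\tfrac{36}{35}\,t\,(8+L)^{1/60}e^{-3r\sqrt L}.$$

*Proof* For $\varphi\in[0,\pi/2]$, let $X_\varphi$ be the shortest path of $P_w$ for the arc weights
$$\cos\varphi\,(x^1+g^1)+\sin\varphi\,(x^2+g^2).$$
It is almost surely unique, and a unique shortest path is efficient. Let $\eta$ be the law of $X_\varphi$ for an independent uniform angle $\varphi$. Every path is uniquely shortest on a nonempty open set of weights, so $\eta$ is positive.

Part (i) is trivial for $S=\emptyset$. Let $S,T$ be a partition of $P_w$ into nonempty sets, with $s=\eta(S)$ and $t=\eta(T)$. Put $t_\varphi=\mathbb P(X_\varphi\in T)$ and $s_\varphi=1-t_\varphi$. Let $\varepsilon$ be the probability that some path of $T$ is uniquely shortest for some angle, and let $\varepsilon_v$ be the same probability with $x+v$ in place of $x$. Then
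$$t_\varphi\le\varepsilon,\qquad\mathbb P\big(E_w(x+v)\cap T\ne\emptyset\big)\ge\varepsilon_v .$$
We derive two bounds on $\varepsilon$ and transfer them to $\varepsilon_v$.

The Gaussian parts of the weights at angles $\varphi$ and $\psi$ have correlation $\varrho=\cos(\varphi-\psi)$. By averaging, some $\varphi\le\pi/4$ satisfies $s_\varphi+s_{\varphi+\pi/4}\le2s$. By (9),
$$1-\varepsilon\le\mathbb P(X_\varphi\in S,\ X_{\varphi+\pi/4}\in S)\le s^{4-2\sqrt2}\le s^{7/6}. \tag{11}$$

Next we claim that
$$\varepsilon\ge\tfrac14\,t\sqrt{\ln(1/t)}. \tag{12}$$
This is clear if $\varepsilon\ge\sqrt t$, so suppose $\varepsilon<\sqrt t$. Since $(1-\varrho)/(1+\varrho)=\tan^2\frac{\varphi-\psi}2\ge(\varphi-\psi)^2/4$, inequality (9) gives
$$\mathbb P(X_\varphi\in T,\ X_\psi\in T)\le\frac{t_\varphi+t_\psi}2\,\varepsilon^{(\varphi-\psi)^2/4}.$$
Let $Y$ be the fraction of angles for which $X_\varphi\in T$. Then $\mathbb EY=t$ and $\mathbb P(Y>0)\le\varepsilon$. By the Cauchy–Schwarz inequality,
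$$t^2\le\varepsilon\,\mathbb EY^2\le\varepsilon t\,\frac2\pi\int_{\mathbb R}\varepsilon^{u^2/4}\,du=\frac{4\varepsilon t}{\sqrt{\pi\ln(1/\varepsilon)}} .$$
As $\ln(1/\varepsilon)\ge\frac12\ln(1/t)$, (12) follows.

The shift $(v^1,v^2)$ has norm at most $r\sqrt2$. If $s\le1/2$, then (10) and (11) give
$$1-\varepsilon_v\le\exp\Big(-\big(\sqrt{\tfrac76\ln(1/s)}-r\big)^2\Big)\le s^{9/8},$$
because $(\sqrt{7/6}-\sqrt{9/8})\sqrt{\ln2}>1/100$. This proves (i).

If $t\le1/2$, then (11) and concavity give $\varepsilon\ge2(1-2^{-7/6})t\ge1.1\,t$. Together with (10) and (12), this yields
$$\varepsilon_v\ge\varepsilon e^{-2r\sqrt L-r^2}\ge t\max\{1.1,\sqrt L/4\}\,e^{-3r\sqrt L}.$$
Finally, $\frac{36}{35}(8+L)^{1/60}$ is at most $1.1$ for $L\le40$ and at most $\sqrt L/4$ for $L\ge40$. This proves (ii). $\square$

For very rare sets, the bound in (ii) falls below $\eta(T)$. We therefore reduce the mass of rare sets, but not below the level required by (i). This can be done for a limited number of nested families at once. Put
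$$\Lambda=2\ln(4n+4),\qquad r_n=\frac{\ln(8+\Lambda)}{180\sqrt\Lambda}.$$
The function $L\mapsto\ln(8+L)/\sqrt L$ decreases on $(0,\infty)$ and $\Lambda>4$, so $r_n<1/100$.

**Lemma 3** *Let $\ell\ge2$ and $r=r_n$, and fix $w$ and $x$. Let $\mathcal T_1,\dots,\mathcal T_{n+1}$ be families of subsets of $P_w$, each totally ordered by inclusion. There is a probability vector $\nu$ on $P_w$ such that*
$$\nu(T)\le\mathbb P\big(E_w(x+v)\cap T\ne\emptyset\big)$$
*for every $T$ in these families and every admissible $v$.*

*Proof* Put $N=n+1$. Let $X$ have the law $\eta$ of Lemma 2, and let $V$ be an independent uniform variable on $[0,1]$. For each $i$, order $P_w$ so that the members of $\mathcal T_i$ are initial segments, and put
$$U_i=\eta(\{p:\ p\text{ precedes }X\})+V\eta_X .$$
Then $U_i$ is uniform, and $X\in T\in\mathcal T_i$ implies $U_i\le\eta(T)$. Define
$$f(u)=\min\{1,(4u)^{1/8}\},\qquad\omega=f\big(N\min_iU_i\big),\qquad\nu_p=\frac{\mathbb E[\omega\mathbf 1_{X=p}]}{\mathbb E\omega}.$$

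Since $\mathbb P(N\min_iU_i\le u)\le u$, every event $B$ of probability $s$ satisfies
$$\mathbb E[\omega\mathbf 1_B]\ge\int_0^sf'(u)(s-u)\,du=\int_0^sf(u)\,du .$$
For $s\ge1/4$ the last integral equals $s-1/36$. In particular $35/36\le\mathbb E\omega\le1$. Moreover,
$$s^{-9/8}\int_0^sf(u)\,du=\int_0^1\min\{s^{-1/8},(4u)^{1/8}\}\,du$$
is nonincreasing in $s$, and at $s=1/2$ it equals $2^{9/8}\cdot17/36>1$. Hence $\nu(S)\ge\eta(S)^{9/8}$ whenever $\eta(S)\le1/2$. By Lemma 2(i), applied to the complement of $T$, the claim holds when $\eta(T)\ge1/2$.

The case $T=\emptyset$ is trivial. Now let $T\in\mathcal T_i$ have $t=\eta(T)\in(0,1/2]$, and put $L=\ln(1/t)$. Then $\nu(T)\le\frac{36}{35}\,t\,f(Nt)$. By Lemma 2(ii), it suffices to check that
$$f(Nt)\le(8+L)^{1/60}e^{-3r_n\sqrt L}.$$
If $L\le\Lambda$, then $3r_n\sqrt L\le\frac1{60}\ln(8+L)$, so the right side is at least $1$. If $L>\Lambda$, then $4Nt<\sqrt t$, so $f(Nt)\le e^{-L/16}\le e^{-3r_n\sqrt L}$. $\square$

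**Theorem 3** *Let the errors be probit and let $\ell\ge2$.*

(i) *Every network with $n$ arcs, arbitrary demands and continuous arc costs has an arc flow that is robust with radius $r_n$.*

(ii) *For fixed $\ell$ and all sufficiently large $n$, the network of $n$ parallel arcs with equal constant costs has no arc flow that is robust with radius $(\ell+1)\sqrt\ell\,\ln\ln n/\sqrt{\ln n}$.*

*Consequently, for fixed $\ell\ge2$, the radius that can be guaranteed in all networks with $n$ arcs has exact order $\ln\ln n/\sqrt{\ln n}$.*

*Proof* (i) Let $\Pi_w=\operatorname{conv}\{\chi_p:p\in P_w\}$. The vectors $\mathbb E\chi_X$, where $X$ is an efficient assignment for $x$, form the polytope
$$Z_w(x)=\sum_{\emptyset\ne E\subseteq P_w}\mathbb P(E_w(x)=E)\operatorname{conv}\{\chi_p:p\in E\}.$$
Its support function is $\Psi(\theta,x)=\mathbb E\max_{p\in E_w(x)}\langle\theta,\chi_p\rangle$. This is continuous in $x$, since Gaussian laws depend continuously on their means in total variation.

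Let $R_w(x)$ be the intersection of the sets $Z_w(x+v)$ over all admissible $v$. Equivalently, it is the intersection of the compact convex sets
$$\{z\in\Pi_w:\ \langle\theta,z\rangle\le\Psi(\theta,x+v)\},\qquad\theta\in\mathbb R^n,\ v\text{ admissible}. \tag{13}$$

We show that $R_w(x)$ is nonempty by Helly's theorem, as in the proof of the centerpoint theorem. Take $n+1$ of the sets (13), with parameters $(\theta_i,v_i)$. Apply Lemma 3 with $\mathcal T_i$ the family of upper level sets of $p\mapsto\langle\theta_i,\chi_p\rangle$. Under the resulting law $\nu$, the variable $\langle\theta_i,\chi_p\rangle$ is stochastically dominated by $\max_{p\in E_w(x+v_i)}\langle\theta_i,\chi_p\rangle$. Therefore $\sum_p\nu_p\chi_p$ lies in all $n+1$ sets, and Helly's theorem gives $R_w(x)\ne\emptyset$.

The correspondence
$$(z^w)_{w\in W}\ \longmapsto\ \prod_{w\in W}R_w\Big(\bar h\big(\textstyle\sum_{w'}d_{w'}z^{w'}\big)\Big)$$
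on $\prod_w\Pi_w$ has nonempty convex values, and it has a closed graph by (13). By Kakutani's theorem it has a fixed point. The corresponding arc flow $\sum_wd_wz^w$ is robust with radius $r_n$.

(ii) Let $r$ be the stated radius. Any flow gives some arc $p$ a share of at least $1/n$. Raise its cost by $r$ in every criterion. We show that $p$ is then efficient with probability less than $1/n$.

Let $\Phi$ be the standard normal distribution function. Given the errors on $p$, the other arcs dominate $p$ independently, each with probability $D=\prod_k\Phi(g_p^k+r)$. With $\tau=2\ln n/(n-1)$,
$$\mathbb P(p\text{ is efficient})=\mathbb E(1-D)^{n-1}\le n^{-2}+\mathbb P(D\le\tau).$$
Put $a=\sqrt{(\ln n)/\ell}$. For large $n$ we have $\tau^{1/\ell}\le\Phi(-a)$, because the two sides are $n^{-1/\ell+o(1)}$ and $n^{-1/(2\ell)+o(1)}$. Thus $D\le\tau$ implies $g_p^k+r\le-a$ for some $k$. Since $(\ln\Phi)'\ge a$ on $(-\infty,-a]$, it follows that
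$$\prod_k\Phi(g_p^k)\le e^{-ra}\tau=\tau(\ln n)^{-\ell-1}=:u .$$
The left side is a product of $\ell$ independent uniform variables. This event therefore has probability
$$u\sum_{j=0}^{\ell-1}\frac{\ln^j(1/u)}{j!}=O\Big(\frac1{n\ln n}\Big).$$
For large $n$, no efficient assignment can give $p$ a share of $1/n$. $\square$

The bound in Theorem 3(i) does not depend on the number of paths, which may be exponential in $n$. On parallel arcs, arc flows and path flows coincide. Theorem 3(ii) therefore also shows that a radius independent of the network, as in Corollary 1, requires some assumption on the error law.

## 4 Computing Robust Equilibria

We return to logit errors. System (7) is an ordinary logit stochastic user equilibrium with $2^\ell-1$ user classes. It involves only the nominal costs, so no minimax problem over the uncertainty set has to be solved.

### 4.1 Description of the Algorithm

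*Step 1* Compute the numbers $\alpha_I$ and $Q$, and check that $Q\ge1$.

*Step 2* Give class $I$ the demands $d_w\alpha_I/Q$ and the scalar path costs $\sum_{k\in I}\bar c_p^k/\sigma_k$. Find a logit equilibrium of these classes, with unit scale, and let $\bar y$ be its total flow. By Theorem 1, $\bar y$ is robust.

*Step 3* If individual recommendations are wanted for a realization $c$, solve the transportation problem described after (2), with $x=c(\bar y)$ and $\nu_p=\bar y_p/d_w$.

The classes in Step 2 are only a device for computing $\bar y$. We make no claim on the complexity of these steps in general. However, Step 2 is a convex program of Fisk's type [8] when the criteria respond proportionally to congestion. This includes the usual model with separable travel times and fixed tolls.

**Proposition 2** *Suppose $\bar c_p^k(y)=b_p^k+\kappa_k\sum_{a\in p}h_a(z_a)$, where $\kappa_k\ge0$ and each $h_a$ is continuous and nondecreasing. Put $\kappa_I=\sum_{k\in I}\kappa_k/\sigma_k$ and $b_p^I=\sum_{k\in I}b_p^k/\sigma_k$. Fix the classes with $\kappa_I=0$ at their logit flows, which are constant. Over the feasible flows $y^I$ of the remaining classes, with $z$ the total arc flow, the function*
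$$\sum_a\int_0^{z_a}h_a(t)\,dt+\sum_{I:\,\kappa_I>0}\frac1{\kappa_I}\sum_{p\in P}y_p^I\big(b_p^I+\ln y_p^I\big)$$
*has a unique minimizer, and the resulting total flow solves (7).*

*Proof* The function is continuous and strictly convex. The entropy terms make all path flows positive at its minimum. The optimality conditions then say that $\kappa_I\sum_{a\in p}h_a(z_a)+b_p^I+\ln y_p^I$ is constant on each $P_w$. Hence $y_p^I=(d_w\alpha_I/Q)\,\mu_I(p;\bar c(y))$, and summing over $I$ gives (7). $\square$

### 4.2 Numerical Example

**Example 2** Take three parallel paths and the demand $126$. The nominal travel times are $y_1+1$, $y_2+23$ and $y_3+30$, and the nominal tolls are $2$, $1$ and $0$. Let
$$\sigma_1=10/\ln2,\qquad\sigma_2=1/\ln2,\qquad\delta_1=5,\qquad\delta_2=\tfrac12\log_23\approx0.79 .$$
Then $\alpha_1=1/2$ and $\alpha_2=1/3$, so (1) holds with equality. At $\bar y=(49,37,40)$ the travel times are $50$, $60$ and $70$, and
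$$\mu(\cdot\,;\bar c(\bar y))=\frac12\cdot\frac{(4,2,1)}7+\frac13\cdot\frac{(1,2,4)}7+\frac16\cdot\frac{(1,1,1)}3=\frac{(49,37,40)}{126}.$$
Thus $\bar y$ solves (7). The table compares the two sides of the inequalities in Proposition 1. The probabilities are computed by inclusion and exclusion, and the last row is rounded.

| $S$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ |
|---|---|---|---|---|---|---|
| $\bar y(S)$ | 49 | 37 | 40 | 86 | 89 | 77 |
| Flow forced onto $S$ by $c^S$ | 30.5 | 30.5 | 25.2 | 76.0 | 80.7 | 68.3 |

The flow $\bar y$ remains an exact equilibrium when each travel time changes by up to $5$ and, at the same time, each toll changes by up to $0.79$.
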